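\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}

\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\thalf}{{\textstyle\frac{1}{2}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{0.95\textwidth}{#1}}\end{center}}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}

\title{Logarithmic Complexity of Computing B-Stationary Points\\ of Randomly Tilted DC Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Pang, Razaviyayn and Alvarado gave algorithms for nonsmooth difference-of-convex (dc) programs whose accumulation points are d-stationary or B-stationary. Known linear rates for such methods rest on error bounds or \L ojasiewicz inequalities. We obtain logarithmic iteration bounds without any such assumption, when the objective contains a linear term drawn uniformly from $[-\sigma,\sigma]^n$. There are three results. (i) The basic algorithm, unchanged, has a d-stationarity residual above $\delta$ in only $O(\sigma^{-n}\log(1/\delta))$ iterations in expectation, whatever the number of pieces; this order is attained. (ii) A logarithmic bound also holds for the algorithm with a dc constraint, and the pointwise Slater condition that it needs is valid for almost every affine perturbation of the constraint. (iii) When both dc components are arbitrary convex functions, outer approximation certifies $\delta$-global optimality with $O(\sigma^{-n/2}\log(1/\delta))$ subgradients of the first component in expectation, and this order is optimal among all algorithms. With a dc constraint, it converges at a nearly linear rate for almost all tilts and right-hand sides, with no constraint qualification. The hidden constants depend on $n$.
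\end{abstract}

\section{Introduction}

A dc program asks for the minimum of a difference of two convex functions, possibly under constraints of the same form. We consider the family
\begin{equation}\label{eq:P}
\mathop{\rm minimize}_{x\in X}\ \ \zeta_v(x)\,\triangleq\,\phi(x)-\varphi(x)-v^Tx ,
\end{equation}
where $\phi$ and $\varphi$ are convex on an open convex set $\Omega\subseteq\R^n$, the set $X\subseteq\Omega$ is nonempty, closed and convex, and the vector $v$ is called the {\sl tilt}. When $\varphi$ is a maximum of finitely many C$^1$ convex functions, the main theorem of Pang, Razaviyayn and Alvarado \cite{PRA} states that every accumulation point of their Algorithm~I is d(irectional)-stationary. Their Algorithm~II yields B(ouligand)-stationary points in the presence of a dc constraint, under a pointwise Slater constraint qualification (CQ). They give no rate, and they leave open the case where $\varphi$ is a maximum over a continuum.

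\gap

Much has been added since. Variants with extrapolation and nonmonotone line searches appear in \cite{LZS,LZ}, and a variant with one subproblem per iteration in \cite{FY}. Le Thi, Huynh and Pham Dinh \cite{LHP} and Greenstein and Hallak \cite{GH} obtain d-stationary accumulation points for a general convex $\varphi$. Sequential convergence is proved in \cite{LHP} under a \L ojasiewicz inequality, for pieces with Lipschitz gradients, and linear convergence in \cite{DT} under error bound and separation conditions. Without such conditions, the available bound on the number of iterations that lower the objective by more than $\delta$ is $O(1/\delta)$ \cite{GH}; for the DCA (dc algorithm) the corresponding worst-case bound is tight \cite{GT}. Regularity is known to be generic for semi-algebraic data \cite{DIL,BHP}, but the functions admitted in \cite{PRA} need not be semi-algebraic, nor have Lipschitz gradients. This leads to three questions.
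\begin{description}
\item[\rm (a)] Under the hypotheses of \cite{PRA} alone, how fast is Algorithm~I for a typical tilt?
\item[\rm (b)] Does the answer survive a dc constraint, and is the pointwise Slater CQ typical?
\item[\rm (c)] What is the best possible complexity when $\varphi$ is an arbitrary convex function?
\end{description}
We answer them in the model of smoothed analysis \cite{ST}, which has recently been applied to methods for smooth problems in \cite{CC}. Let $v$ be uniform on $[-\sigma,\sigma]^n$, and let $L$ bound the iterates and the subgradients. Our main result, Proposition~\ref{pr:main}, replaces $O(1/\delta)$ by the expected count
\[
(cn)^n\,(1+L/\sigma)^{n}\,\lceil\log_2(\Delta/\delta)\rceil ,
\]
where $c$ is an absolute constant and $\Delta$ bounds the variation of the objective. Neither the number of pieces nor any modulus of continuity of their gradients enters. Proposition~\ref{pr:sharp} shows that the dependence on $\sigma$ and $\delta$ is exact. Question (b) is answered by Propositions~\ref{pr:CQ} and~\ref{pr:algII}.

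\gap

For question (c) we drop all structure on $\varphi$ and strengthen d-stationarity to global optimality. Proposition~\ref{pr:global} shows that the exponent $n$ can nevertheless be lowered to $n/2$, and Proposition~\ref{pr:lower} gives a matching lower bound for all algorithms. Proposition~\ref{pr:noCQ} adds a general dc constraint without any CQ. The method used for this is the classical outer approximation scheme \cite{Kelley,HT}; only its analysis is new. Its usual cut bounds are of order $\delta^{-n/2}$, the order of polyhedral approximation \cite{Dudley}; see \cite{Pirani} for a recent treatment with smooth $\phi$.

\gap

All the upper bounds come from one volume inequality for caps of convex functions. Covering by caps goes back to Ewald, Larman and Rogers \cite{ELR}. It was applied to dc functions by Pavlica and Zaj\'{\i}\v{c}ek \cite{PZ} and by Fu, Pokorn\'y and Rataj \cite{FPR}, whose bound on the Minkowski content of the subdifferential graph is the closest antecedent of Proposition~\ref{pr:critical}. Pairing a cap with its polar through the volume product is an idea from polytope approximation \cite{AFM}. To our knowledge, the counts in Section~\ref{sec:count} and their algorithmic consequences are new. Our bounds are exponential in $n$, as the lower bounds show they must be, and Example~\ref{ex:quartic} shows that some tilts have to be excluded.

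\section{A Volume Inequality for Caps}

We write $|K|$ for Lebesgue measure and $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $c_n$ denote positive constants, respectively absolute and dependent only on $n$, whose values may change from line to line. A convex body is a compact convex set with interior points. For such a set $K$, let
\[
K^\diamond\,\triangleq\,\{\,d\mid |(q-q')^Td|\le 1\ \ \forall\,q,q'\in K\,\}
\]
be the polar of $K-K$. We use three classical facts; see \cite{Schneider}. If the centroid of $K$ is the origin, then $-K/n\subseteq K$ (Minkowski). Next, $|K|\le|K-K|\le4^n|K|$ (Rogers--Shephard). Finally, the Blaschke--Santal\'o and Bourgain--Milman \cite{BM} inequalities, applied to $K-K$, give absolute constants $c_1,c_2>0$ with
\begin{equation}\label{eq:mahler}
(c_1/n)^n\,\le\,|K|\,|K^\diamond|\,\le\,(c_2/n)^n .
\end{equation}

\begin{proposition}\label{pr:volume}
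Let $U$ be a convex body and $\tau>0$. Let $z\mapsto K(z)\subseteq U$ be a set-valued map on $\R^n$ with closed graph and convex values, such that
\begin{equation}\label{eq:mono}
(q-q')^T(z-z')\,\ge\,-\tau\qquad\mbox{whenever } q\in K(z),\ q'\in K(z').
\end{equation}
Then $\int_{\R^n}|K(z)|^2\,dz\le(8c_2\tau)^n\,|U|$.
\end{proposition}

\noindent{\bf Proof.} If $|K(z)|>0$, let $\bar q(z)$ be the centroid of $K(z)$ and put $K^-(z)\triangleq\thalf(K(z)+\bar q(z))$. Otherwise put $K^-(z)\triangleq\emptyset$. The volume and centroid are Borel functions of $z$, so $K^-$ has a Borel graph. We claim that
\[
\wt q\,\triangleq\,p-\frac{q-p}{2n+1}\,\in\,K(z)\qquad\forall\,p\in K^-(z),\ q\in K(z).
\]
Indeed, with the origin at $\bar q(z)$, we have $\wt q=\frac{n+1}{2n+1}(2p)+\frac{n}{2n+1}(-q/n)$, and both $2p$ and $-q/n$ lie in $K(z)$.

For $p\in U$ let $Z(p)\triangleq\{z\mid p\in K^-(z)\}$. Take $z,z'\in Z(p)$ and $q\in K(z)$. Applying (\ref{eq:mono}) with $q'=p$, once to $q$ and once to $\wt q$, gives
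\[
-\tau\,\le\,(q-p)^T(z-z')\,\le\,(2n+1)\tau .
\]
Hence $Z(p)\subseteq z+(2n+2)\tau K(z)^\diamond$ for every $z\in Z(p)$. By (\ref{eq:mahler}), $|K(z)|\,|Z(p)|\le(4c_2\tau)^n$ for all such $z$, and therefore $\int_{Z(p)}|K(z)|\,dz\le(4c_2\tau)^n$. Fubini's theorem now yields
\[
\int|K(z)|^2dz\,=\,2^n\!\int|K(z)|\,|K^-(z)|\,dz\,=\,2^n\!\int_U\int_{Z(p)}|K(z)|\,dz\,dp\,\le\,(8c_2\tau)^n|U| ,
\]
as asserted. \hfill$\Box$

\gap

Let $F$ be continuous on a nonempty compact set $C$, and let $U$ be a convex body. For $z\in\R^n$ and $u\in U$ define
\[
k(u)\triangleq\max_{x\in C}\,[\,u^Tx-F(x)\,],\qquad h(z)\triangleq\max_{u\in U}\,[\,u^Tz-k(u)\,],\qquad e(z,u)\triangleq h(z)+k(u)-u^Tz .
\]
The {\sl caps} of the triple $(F,C,U)$ are the sets $A_t(z)\triangleq\{u\in U\mid e(z,u)\le t\}$ for $t>0$. The function $e$ is continuous, and $e(z,\bullet)$ is convex with minimum zero on $U$. Thus each cap is a convex body and $A_t$ has a closed graph. Moreover,
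\begin{equation}\label{eq:four}
(u-u')^T(z-z')\,=\,e(z,u')+e(z',u)-e(z,u)-e(z',u'),
\end{equation}
so $A_t$ satisfies (\ref{eq:mono}) with $\tau=2t$. If $F$ is convex on $\Omega\supseteq C$, the definitions give
\begin{equation}\label{eq:touch}
h(x)=F(x)\quad\mbox{and}\quad e(x,u)=0\qquad\mbox{whenever } x\in C,\ u\in\partial F(x)\cap U .
\end{equation}
A cap changes little when its base point moves within a multiple of its polar.

\begin{proposition}\label{pr:stable}
If $z\in x+\frac t8A_t(x)^\diamond$, then $|e(z,u)-e(x,u)|\le\frac18\max\{t,e(x,u)\}$ for all $u\in U$. In particular, $A_t(x)\subseteq A_{2t}(z)$.
\end{proposition}

\noindent{\bf Proof.} Write $d\triangleq z-x$ and $A\triangleq A_t(x)$, and pick $u_0\in U$ with $e(x,u_0)=0$. Given $u\in U$, let $\lambda\triangleq\max\{1,e(x,u)/t\}$. By convexity, $\bar u\triangleq u_0+(u-u_0)/\lambda$ lies in $A$. Since $u'-u=(u'-\bar u)+(\lambda-1)(u_0-\bar u)$,
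\begin{equation}\label{eq:width}
|(u'-u)^Td|\,\le\,\lambda t/8\qquad\forall\,u'\in A .
\end{equation}
Now $h(z)-h(x)=\max_{u\in U}[\,u^Td-e(x,u)\,]\ge u_0^Td$. For $u\notin A$ the maximand is at most $u_0^Td$, by (\ref{eq:width}). For $u\in A$ it is at most $u^Td$. As $A$ is convex, $h(z)-h(x)=(u')^Td$ for some $u'\in A$. Then $e(z,u)-e(x,u)=(u'-u)^Td$, and (\ref{eq:width}) applies. \hfill$\Box$

\section{Approximate Stationarity: Convex Constraints}\label{sec:count}

In this section $\phi$ and $\varphi$ are arbitrary convex functions on $\Omega$. For $x\in X$ and $w\in\partial\varphi(x)$, define the convex model and its gap by
\[
Q_v(y;x,w)\triangleq\phi(y)-v^Ty-\varphi(x)-w^T(y-x)+\thalf\|y-x\|^2,\qquad
\gamma_v(x,w)\triangleq\zeta_v(x)-\min_{y\in X}Q_v(y;x,w).
\]
The gap is nonnegative and convex in $w$. The point $x$ is {\sl critical} if the gap vanishes for some $w\in\partial\varphi(x)$. It is {\sl d-stationary}, meaning that $\zeta_v'(x;y-x)\ge0$ for all $y\in X$, if and only if the gap vanishes for all $w\in\partial\varphi(x)$; see \cite{PRA}.

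Fix $\sigma>0$ and a nonempty compact set $C\subseteq X$. Let $\E$ denote the mean over $v\in V\triangleq[-\sigma,\sigma]^n$. Choose $L>0$ and $\Delta>0$ such that, for all $x,x'\in C$, $\xi\in\partial\phi(x)\cup\partial\varphi(x)$ and $v\in V$,
\begin{equation}\label{eq:L}
\|x\|_\infty+\|\xi\|_\infty\le L\qquad\mbox{and}\qquad\zeta_v(x)-\zeta_v(x')\le\Delta .
\end{equation}
Put $U\triangleq[-L-\sigma,L+\sigma]^n$, so that $|U|/|V|=(1+L/\sigma)^n$. The essential feature of the next two bounds is that they do not depend on the accuracy $t$.

\subsection{Counting nearly critical values}

\begin{proposition}\label{pr:critical}
For every $t>0$ there is a Borel function $N_t:V\to[0,\infty]$ with
\[
\E N_t\,\le\,(cn)^n(1+L/\sigma)^n
\]
and the following property. Let $v\in V$ and $x^1,\dots,x^m\in C$. Suppose that $\gamma_v(x^i,w^i)\le t$ for some $w^i\in\partial\varphi(x^i)$, and that $|\zeta_v(x^i)-\zeta_v(x^j)|>t/2$ for $i\ne j$. Then $m\le N_t(v)$.
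\end{proposition}

\noindent{\bf Proof.} Let $f\triangleq\phi+\thalf\|\cdot\|^2$ and $g\triangleq\varphi+\thalf\|\cdot\|^2$. Let $h_1,e_1,A_t$ belong to the triple $(f,C,U)$, and $h_2,e_2,B_t$ to $(g,C,U)$. Set
\[
K(z)\triangleq A_{2t}(z)+B_{2t}(z),\qquad D(z)\triangleq A_{2t}(z)-B_{2t}(z),\qquad
N_t(v)\triangleq\Big(\frac{8n}{c_1t}\Big)^n\!\int_{\{z\,\mid\,v\in D(z)\}}\!|K(z)|\,dz .
\]
Both maps have closed graphs. The set $D(z)$ lies in a translate of $K(z)-K(z)$, so $|D(z)|\le4^n|K(z)|$. The map $K$ takes values in $2U$ and satisfies (\ref{eq:mono}) with $\tau=8t$. By Fubini's theorem and Proposition~\ref{pr:volume},
\[
\int_VN_t(v)\,dv\,\le\,\Big(\frac{32n}{c_1t}\Big)^n\!\int|K(z)|^2dz\,\le\,(cn)^n|U| ,
\]
which is the bound on the mean.

Now take points as in the statement. Put $p^i\triangleq w^i+x^i\in\partial g(x^i)$ and $u^i\triangleq p^i+v$; both lie in $U$. By (\ref{eq:touch}) we have $h_1=f$ and $h_2=g$ on $C$, and $e_2(x^i,p^i)=0$. Since $C\subseteq X$,
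\[
e_1(x^i,u^i)\,\le\,f(x^i)-(u^i)^Tx^i-\min_{y\in X}\,[\,f(y)-(u^i)^Ty\,]\,=\,\gamma_v(x^i,w^i)\,\le\,t .
\]
Let $K_i\triangleq A_t(x^i)+B_t(x^i)$ and $R_i\triangleq x^i+\frac t8K_i^\diamond$. As $K_i^\diamond\subseteq A_t(x^i)^\diamond\cap B_t(x^i)^\diamond$, Proposition~\ref{pr:stable} applies to both triples at every $z\in R_i$. It gives $K_i\subseteq K(z)$ and $v=u^i-p^i\in D(z)$. It also shows that $H(z)\triangleq h_1(z)-h_2(z)-v^Tz$ satisfies
\[
|H(z)-\zeta_v(x^i)|\,=\,\big|\,[e_1(z,u^i)-e_1(x^i,u^i)]-[e_2(z,p^i)-e_2(x^i,p^i)]\,\big|\,\le\,t/4 .
\]
The sets $R_i$ are therefore disjoint. By (\ref{eq:mahler}), the integral defining $N_t(v)$ is at least $\sum_i|R_i|\,|K_i|\ge m\,(c_1t/8n)^n$. \hfill$\Box$

\subsection{Counting nearly optimal points}

For nearly optimal points, one of the two factors in the integral can be replaced by a cap contained in the small cube $V$. This halves the exponent.

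\begin{proposition}\label{pr:optimal}
For every $t>0$ there is a Borel function $M_t:V\to[0,\infty]$ with
\[
\E M_t\,\le\,(cn)^n(1+L/\sigma)^{n/2}
\]
and the following property. Let $v\in V$, $y^1,\dots,y^m\in C$ and $u^i\in\partial\phi(y^i)$. Suppose that $\zeta_v(y^i)\le\min_C\zeta_v+t$ for all $i$, and that $(u^i-u^j)^T(y^i-y^j)>t/2$ for $i\ne j$. Then $m\le M_t(v)$.
\end{proposition}

\noindent{\bf Proof.} Let $k,h,e,A_t$ belong to $(\phi,C,U)$, and $k_0,h_0,e_0,O_t$ to $(\phi-\varphi,C,V)$. Note that $k_0(v)=-\min_C\zeta_v$. Define
\[
M_t(v)\triangleq\Big(\frac{8n}{c_1t}\Big)^n\!\int_{\{z\,\mid\,v\in O_{2t}(z)\}}\!|A_{2t}(z)|\,dz .
\]
By the Cauchy--Schwarz inequality and Proposition~\ref{pr:volume},
\[
\int|O_{2t}(z)|\,|A_{2t}(z)|\,dz\,\le\,(32c_2t)^n\,(|U|\,|V|)^{1/2}.
\]
With Fubini's theorem, this gives the bound on $\E M_t$.

Let $R_i\triangleq y^i+\frac t8A_t(y^i)^\diamond$. We first show that these sets are disjoint. Suppose that $z\in R_i\cap R_j$ with $i\neq j$. Since $e(y^j,u^j)=0$, Proposition~\ref{pr:stable} at $y^j$ gives $e(z,u^j)\le t/8$. The same proposition at $y^i$ then gives
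\[
e(y^i,u^j)\,\le\,t/8+\max\{t,e(y^i,u^j)\}/8 ,
\]
so $e(y^i,u^j)\le t/4$. Likewise $e(y^j,u^i)\le t/4$. By (\ref{eq:four}) this contradicts the hypothesis.

Next we show that $v\in O_{2t}(z)$ for $z\in R_i$. Write $y\triangleq y^i$ and take $w\in\partial\varphi(y)$, so that $V+w\subseteq U$. The subgradient inequality for $\varphi$ gives
\begin{equation}\label{eq:compare}
k_0(v')\,\ge\,k(v'+w)+\varphi(y)-w^Ty\qquad\forall\,v'\in V .
\end{equation}
Taking $v'=v$ and using $h(y)=\phi(y)$, we get $e(y,v+w)\le\zeta_v(y)+k_0(v)\le t$. Using (\ref{eq:compare}) for all $v'$, we get $h_0(z)\le h(z)-\varphi(y)-w^T(z-y)$. Hence, by Proposition~\ref{pr:stable},
\[
e_0(z,v)\,\le\,[\,e(z,v+w)-e(y,v+w)\,]+[\,\zeta_v(y)+k_0(v)\,]\,\le\,t/8+t .
\]
Finally, $A_{2t}(z)\supseteq A_t(y^i)$ on $R_i$. The integral defining $M_t(v)$ is thus at least $\sum_i|R_i|\,|A_t(y^i)|\ge m\,(c_1t/8n)^n$. \hfill$\Box$

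\subsection{Summing over scales}

Let $\{Z_t\}_{t>0}$ be nonnegative Borel functions on $V$ with $\E Z_t\le\Gamma$, such as $N_t$ or $M_t$. We say that a sequence $\{d_\nu\}\subset[0,\Delta]$ is {\sl controlled by} $Z_\bullet(v)$ if, for each $t>0$, at most $Z_t(v)$ indices satisfy $t/2<d_\nu\le t$.

\begin{proposition}\label{pr:scales}
For $0<\delta<\Delta$, let $J\triangleq\lceil\log_2(\Delta/\delta)\rceil$ and $T_\delta\triangleq\sum_{j=0}^{J-1}Z_{2^{-j}\Delta}$.
\begin{description}
\item[\rm (a)] $\E T_\delta\le\Gamma J$, and a sequence controlled by $Z_\bullet(v)$ has at most $T_\delta(v)$ terms above $\delta$.
\item[\rm (b)] For almost every $v\in V$ we have $T_\delta(v)=O(\log(1/\delta)(\log\log(1/\delta))^2)$ as $\delta\downarrow0$. For these $v$, every sequence controlled by $Z_\bullet(v)$ satisfies $\sum_\nu d_\nu^{\,p}<\infty$ for all $p>0$, and $\min_{\mu\le\nu}d_\mu\le\exp(-\alpha\nu/\log^2\nu)$ for some $\alpha>0$ and all large $\nu$.
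\end{description}
\end{proposition}

\noindent{\bf Proof.} Part (a) is immediate. The series $\sum_{j\ge0}Z_{2^{-j}\Delta}/((j+2)\log^2(j+2))$ has a finite mean, so it converges for almost every $v$. For such $v$ we have $T_\delta(v)=O(J\log^2J)$ and $\sum_\nu d_\nu^{\,p}\le\sum_jZ_{2^{-j}\Delta}(v)(2^{-j}\Delta)^p<\infty$. For the last assertion take $\delta=2^{-J}\Delta$ with $J=\lfloor\alpha'\nu/\log^2\nu\rfloor$. If $\alpha'>0$ is small enough, then $T_\delta(v)<\nu$ for all large $\nu$. \hfill$\Box$

\section{dc Constrained dc Programs}

We now add to (\ref{eq:P}) the constraint $\zeta_{\rm c}(x)\triangleq\phi_{\rm c}(x)-\varphi_{\rm c}(x)\le0$, and call the feasible set $\wh X$. A point $x\in\wh X$ is {\sl B-stationary} if $\zeta_v'(x;d)\ge0$ for all $d$ in the Bouligand tangent cone of $\wh X$ at $x$. As in \cite{PRA}, $\phi_{\rm c}$ is convex on $\Omega$, and $\varphi_{\rm c}$ is the maximum of finitely many C$^1$ convex functions $\psi_{{\rm c},j}$. Let ${\cal M}_{\rm c}(x)$ be the set of maximizing indices, and put
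\[
\wh\psi_j(y;x)\triangleq\psi_{{\rm c},j}(x)+\nabla\psi_{{\rm c},j}(x)^T(y-x),\qquad
\wh Y^j(x)\triangleq\{\,y\in X\mid\phi_{\rm c}(y)\le\wh\psi_j(y;x)\,\}\,\subseteq\,\wh X .
\]
The {\sl pointwise Slater CQ} holds at $x\in\wh X$ if for each $j\in{\cal M}_{\rm c}(x)$ some $y\in X$ satisfies $\phi_{\rm c}(y)<\wh\psi_j(y;x)$. This is the condition of \cite{PRA} when $\zeta_{\rm c}(x)=0$, and it holds with $y=x$ when $\zeta_{\rm c}(x)<0$.

\begin{proposition}\label{pr:CQ}
For almost every $(a,b)\in\R^n\times\R$, the constraint $[\phi_{\rm c}(x)-a^Tx-b]-\varphi_{\rm c}(x)\le0$ satisfies the pointwise Slater CQ at all of its feasible points in $X$.
\end{proposition}

\noindent{\bf Proof.} Suppose that the CQ fails at a feasible $x$. Then some $j\in{\cal M}_{\rm c}(x)$ satisfies $\phi_{\rm c}(y)-a^Ty-b\ge\wh\psi_j(y;x)$ for all $y\in X$. By feasibility, equality holds at $y=x$. Thus $x$ is critical for the pair $(\phi_{\rm c},\varphi_{\rm c})$ with tilt $a$, and $b=\zeta_{\rm c}(x)-a^Tx$ is its value.

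By Proposition~\ref{pr:critical} for this pair, the number of distinct critical values attained in $C$ is at most $\liminf_{i\to\infty}N_{1/i}(a)$. By Fatou's lemma this is finite for almost every $a\in V$. Letting $C$ and $V$ increase to $X$ and $\R^n$, we see that for almost every $a$ the CQ fails for only countably many $b$. The set of failing pairs $(a,b)$ is the projection of a closed set of triples $(x,a,b)$. It is therefore measurable, and null by Fubini's theorem. \hfill$\Box$

\gap

Perturbing $b$ alone, as in the semi-algebraic theory \cite{BHP}, would not suffice. Whitney \cite{Whitney} constructed a C$^2$ function on $\R^3$ whose critical values contain an interval, and on any ball such a function is a difference of C$^1$ convex functions.

\gap

To transfer Proposition~\ref{pr:critical} to the constrained problem, let $\rho>0$ and put
\[
\wt\phi\triangleq\phi+\rho\max\{\phi_{\rm c},\varphi_{\rm c}\},\qquad\wt\varphi\triangleq\varphi+\rho\,\varphi_{\rm c}.
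\]
Let $\wt\zeta_v$, $\wt Q_v$ and $\wt\gamma_v$ be the objective, model and gap of this pair on $X$. Then $\wt\zeta_v=\zeta_v$ on $\wh X$. The penalty is used only in the analysis.

\begin{proposition}\label{pr:penalty}
Suppose that the pointwise Slater CQ holds at every point of a compact set $C\subseteq\wh X$. Then there is $\rho>0$ such that, for all $x\in C$, $v\in V$, $w\in\partial\varphi(x)$ and $j\in{\cal M}_{\rm c}(x)$,
\[
\wt\gamma_v\big(x,\,w+\rho\nabla\psi_{{\rm c},j}(x)\big)\,\le\,\zeta_v(x)-\min_{y\in\wh Y^j(x)}Q_v(y;x,w).
\]
\end{proposition}

\noindent{\bf Proof.} Each set $\{x\in C\mid j\in{\cal M}_{\rm c}(x)\}$ is compact, and a Slater point for $x$ also serves for nearby points. So there are $s>0$ and a finite set $S\subseteq X$ such that every pair $(x,j)$ in the statement admits $\bar y\in S$ with $\phi_{\rm c}(\bar y)-\wh\psi_j(\bar y;x)\le-s$. Let $\omega$ be the minimum on the right-hand side. By \cite[Theorem~28.2]{Rock} there is $\lambda\ge0$ with
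\[
\omega\,\le\,Q_v(y;x,w)+\lambda\,[\,\phi_{\rm c}(y)-\wh\psi_j(y;x)\,]\qquad\forall\,y\in X .
\]
Taking $y=\bar y$ gives $\lambda s\le Q_v(\bar y;x,w)-\min_XQ_v(\bullet;x,w)$. This is bounded uniformly in $(x,v,w)$, because these variables are bounded and $\phi$ has an affine minorant. Let $\rho>0$ bound all the multipliers. Since $\varphi_{\rm c}\ge\wh\psi_j(\bullet;x)$, every $y\in X$ satisfies
\[
\wt Q_v\big(y;x,w+\rho\nabla\psi_{{\rm c},j}(x)\big)\,\ge\,Q_v(y;x,w)+\rho\max\{\phi_{\rm c}(y)-\wh\psi_j(y;x),0\}\,\ge\,\omega .
\]
As $\wt\zeta_v(x)=\zeta_v(x)$, the assertion follows. \hfill$\Box$

\section{Computing d-Stationary Points}

In this section and the next, $\varphi=\max_{1\le i\le\ell}\psi_i$, with each $\psi_i$ convex and C$^1$ on $\Omega$. Let ${\cal M}_\varepsilon(x)\triangleq\{i\mid\psi_i(x)\ge\varphi(x)-\varepsilon\}$ and ${\cal M}(x)\triangleq{\cal M}_0(x)$.

\subsection{The basic algorithm}

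We restate the method of \cite{PRA}, with the tilt absorbed in the convex part.

\algbox{{\bf Algorithm I.} Fix $\varepsilon>0$ and $x^0\in X$. At iteration $\nu$, solve for each $i\in{\cal M}_\varepsilon(x^\nu)$ the convex program
\begin{equation}\label{eq:sub}
\mathop{\rm minimize}_{y\in X}\ \ \phi(y)-v^Ty-\psi_i(x^\nu)-\nabla\psi_i(x^\nu)^T(y-x^\nu)+\thalf\|y-x^\nu\|^2 .
\end{equation}
Among the solutions, take as $x^{\nu+1}$ one with the least value of $\zeta_v(y)+\thalf\|y-x^\nu\|^2$.}

A {\sl run} is any sequence so generated, for any $\varepsilon$, starting point and tie-breaking. Runs are bounded under the level set assumption of \cite{PRA}. The {\sl residual} $r_\nu$ is $\zeta_v(x^\nu)$ minus the least optimal value of the programs (\ref{eq:sub}); it is available at no extra cost. Each objective in (\ref{eq:sub}) majorizes $\zeta_v+\thalf\|\cdot-x^\nu\|^2$, and $\partial\varphi(x^\nu)$ is the convex hull of the active gradients. Hence
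\begin{equation}\label{eq:descent}
d_\nu\triangleq\zeta_v(x^\nu)-\zeta_v(x^{\nu+1})\,\ge\,r_\nu+\thalf\|x^{\nu+1}-x^\nu\|^2,\qquad
r_\nu\,\ge\max_{w\in\partial\varphi(x^\nu)}\gamma_v(x^\nu,w).
\end{equation}
So $r_\nu$ measures d-stationarity, not only criticality. For a particular tilt it may decay slowly.

\begin{example}\label{ex:quartic}
Take $X=\R$, $\phi(x)=x^4/4$, $\varphi=0$, $v=0$ and $x^0=1$. Then $x^\nu=x^{\nu+1}+(x^{\nu+1})^3$, which implies $(x^{\nu+1})^{-2}\le(x^\nu)^{-2}+2$. By strong convexity of the subproblem, $r_\nu\ge\thalf(x^\nu-x^{\nu+1})^2\ge\thalf(2\nu+3)^{-3}$. For small $\delta$, at least $c\,\delta^{-1/3}$ iterations have $r_\nu>\delta$. \hfill$\Box$
\end{example}

\begin{proposition}[Main result]\label{pr:main}
Let $C\subseteq X$ be compact, let $\sigma>0$, and let $L$ and $\Delta$ satisfy (\ref{eq:L}).
\begin{description}
\item[\rm (a)] For each $\delta\in(0,\Delta)$ there is a Borel function $T_\delta$ on $V$ with
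\[
\E T_\delta\,\le\,(cn)^n\,(1+L/\sigma)^n\,\lceil\log_2(\Delta/\delta)\rceil
\]
such that, for every $v\in V$, every run of Algorithm~I contained in $C$ has at most $T_\delta(v)$ iterations with $r_\nu>\delta$.
\item[\rm (b)] For almost every $v\in\R^n$, every bounded run has $O(\log(1/\delta)(\log\log(1/\delta))^2)$ such iterations, satisfies $\sum_\nu\|x^{\nu+1}-x^\nu\|^p<\infty$ for all $p>0$, and converges to a d-stationary point.
\end{description}
\end{proposition}

\noindent{\bf Proof.} Consider a run in $C$, and the indices with $t/2<d_\nu\le t$. By (\ref{eq:descent}), each of them satisfies $\gamma_v(x^\nu,w)\le t$ for $w\in\partial\varphi(x^\nu)$. The objective values are nonincreasing, so any two such indices $\mu<\nu$ satisfy $\zeta_v(x^\mu)-\zeta_v(x^\nu)\ge d_\mu>t/2$. By Proposition~\ref{pr:critical}, $\{d_\nu\}$ is controlled by $N_\bullet(v)$. Since $r_\nu\le d_\nu$, part (a) follows from Proposition~\ref{pr:scales}(a).

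For (b), apply Proposition~\ref{pr:scales}(b) with $\sigma=j$ and $C=X\cap[-j,j]^n$ for all large integers $j$, and discard the union of the null sets. Since $\|x^{\nu+1}-x^\nu\|^2\le2d_\nu$, we obtain the count and the summability. In particular the run has a limit $x^\infty$. Its stationarity follows as in \cite{PRA}. Each $i\in{\cal M}(x^\infty)$ lies in ${\cal M}_\varepsilon(x^\nu)$ for large $\nu$, so $\zeta_v(x^{\nu+1})$ is at most the objective of (\ref{eq:sub}) at any $y\in X$. In the limit, $\gamma_v(x^\infty,\nabla\psi_i(x^\infty))=0$. By convexity the gap vanishes on all of $\partial\varphi(x^\infty)$. \hfill$\Box$

\gap

Three remarks clarify the scope of this result.

\gap

$\bullet$ The count covers the entire infinite run, including any passages near saddle points. The starting point may depend on $v$.

\gap

$\bullet$ The bound on the number of indices with $d_\nu>\delta$ uses only that $d_\nu\ge\gamma_v(x^\nu,w^\nu)$ for one subgradient $w^\nu$. It therefore holds, with $\varphi$ arbitrary, for every method that descends at least as much as a proximal DCA step.

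\gap

$\bullet$ We do not claim a rate for $\|x^\nu-x^\infty\|$, because the iterations with $r_\nu>\delta$ need not be the first ones. Such a rate is obtained for the method of Section~\ref{sec:II}.

\subsection{Sharpness}

\begin{proposition}\label{pr:sharp}
Let $0<\sigma\le1/(30\sqrt n)$, $X=\R^n$ and $C=[-2,2]^n$. There is an instance with $\phi$ quadratic, all $\psi_i$ affine and $L=4$ such that, for all sufficiently small $\delta$ and every $v\in V$, some run in $C$ has at least $c_n\sigma^{-n}\log(1/\delta)$ iterations with $r_\nu>\delta$.
\end{proposition}

\noindent{\bf Proof.} Write $x=(s,y)$ and $v=(v_1,v')$ in $\R\times\R^{n-1}$. Let $G\triangleq\lfloor1/(30\sigma\sqrt n)\rfloor$ and $\kappa\triangleq2\sigma/G^{n-1}$, so that $1/\kappa\ge c_n\sigma^{-n}$. Index the pieces by $a\in\{0,1/G,\dots,(G-1)/G\}^{n-1}$, and put
\[
\beta_a\triangleq-\sigma+2\sigma\sum_{j=1}^{n-1}a_jG^{1-j},\qquad
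\phi(x)\triangleq\thalf\kappa s^2+\thalf\|y\|^2,\qquad
\psi_a(x)\triangleq a^Ty-\thalf\|a\|^2-\beta_as .
\]
The numbers $\beta_a$ run through $-\sigma,-\sigma+\kappa,\dots,\sigma-\kappa$. Given $v\in V$, choose $a$ with $s^*\triangleq(v_1-\beta_a)/\kappa\in[0,1]$. We claim that
\[
x^\nu\triangleq(s^\nu,\,a+v'),\qquad s^\nu\triangleq s^*+(1+\kappa)^{-\nu},
\]
is a run for every $\varepsilon>0$.

Let $a'\ne a$ and $D\triangleq\|a-a'\|\ge30\sigma\sqrt n$. Then $|\beta_a-\beta_{a'}|\le2\sigma\sqrt nD$, and
\[
\psi_a(x^\nu)-\psi_{a'}(x^\nu)\,=\,\thalf D^2+(v')^T(a-a')+(\beta_{a'}-\beta_a)s^\nu\,\ge\,\thalf D^2-5\sigma\sqrt nD\,>\,0 .
\]
So $a\in{\cal M}(x^\nu)$. The subproblem for $a'$ separates. Its $y$-part has optimal value $D^2/4-(v')^Ta'-\thalf\|v'\|^2$. The optimal value of its $s$-part is a $3$-Lipschitz function of $\beta_{a'}\in[-\sigma,\sigma]$, since the minimizer $(s^\nu+v_1-\beta_{a'})/(1+\kappa)$ lies in $[-3,3]$. The optimal value for $a'$ thus exceeds that for $a$ by at least $D^2/4-7\sigma\sqrt nD>0$.

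The pieces are affine, so $\zeta_v+\thalf\|\cdot-x^\nu\|^2$ is the pointwise minimum of the subproblem objectives over all pieces. Its unique minimizer is therefore the solution for $a$, which is $x^{\nu+1}$. This proves the claim. Finally,
\[
r_\nu\,=\,\thalf\kappa^2(1+\kappa)^{-2\nu-1}\,\ge\,{\textstyle\frac14}\kappa^2e^{-2\kappa\nu}.
\]
If $\delta\le\kappa^4/16$, this exceeds $\delta$ for all $\nu<(4\kappa)^{-1}\log(1/\delta)$. \hfill$\Box$

\section{Algorithmic Extension: I}

We turn to the method of \cite{PRA} for a dc constraint. Let ${\cal M}_{{\rm c},\varepsilon}(x)\triangleq\{j\mid\psi_{{\rm c},j}(x)\ge\varphi_{\rm c}(x)-\varepsilon\}$.

\algbox{{\bf Algorithm II.} Fix $\varepsilon>0$ and $x^0\in\wh X$. At iteration $\nu$, for each $(i,j)\in{\cal M}_\varepsilon(x^\nu)\times{\cal M}_{{\rm c},\varepsilon}(x^\nu)$, obtain a candidate by solving (\ref{eq:sub}) with $\wh Y^j(x^\nu)$ in place of $X$; if that set is empty, the candidate is $x^\nu$. Choose $x^{\nu+1}$ among the candidates as in Algorithm~I.}

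All iterates lie in $\wh X$. The residual $r_\nu$ is now $\zeta_v(x^\nu)$ minus the least optimal value of the feasible subproblems.

\begin{proposition}\label{pr:algII}
Suppose that the pointwise Slater CQ holds at every point of a compact set $C\subseteq\wh X$. Then Proposition~\ref{pr:main}(a) holds for Algorithm~II, with $L$ computed for the pair $(\wt\phi,\wt\varphi)$ of Proposition~\ref{pr:penalty}. For almost every $v\in\R^n$, every run in $C$ satisfies the count and the summability in Proposition~\ref{pr:main}(b), and converges to a B-stationary point.
\end{proposition}

\noindent{\bf Proof.} The first inequality in (\ref{eq:descent}) holds as before. Take $i\in{\cal M}(x^\nu)$ and $j\in{\cal M}_{\rm c}(x^\nu)$. Proposition~\ref{pr:penalty} gives $\wt\gamma_v(x^\nu,\wt w)\le r_\nu$ for $\wt w\triangleq\nabla\psi_i(x^\nu)+\rho\nabla\psi_{{\rm c},j}(x^\nu)\in\partial\wt\varphi(x^\nu)$. Since $\wt\zeta_v=\zeta_v$ on $C$, the proof of Proposition~\ref{pr:main} applies to the pair $(\wt\phi,\wt\varphi)$. It yields the counts, the summability, and a limit $x^\infty\in C$.

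Let $(i,j)\in{\cal M}(x^\infty)\times{\cal M}_{\rm c}(x^\infty)$, and let $y\in X$ satisfy $\phi_{\rm c}(y)<\wh\psi_j(y;x^\infty)$. For large $\nu$ the subproblem $(i,j)$ is solved and $y$ is feasible for it. In the limit, $\zeta_v(x^\infty)\le Q_v(y;x^\infty,\nabla\psi_i(x^\infty))$. By the CQ, such points $y$ are dense in $\wh Y^j(x^\infty)$. Proposition~\ref{pr:penalty} now shows that $\wt\gamma_v(x^\infty,\bullet)$ vanishes at all the vectors $\nabla\psi_i(x^\infty)+\rho\nabla\psi_{{\rm c},j}(x^\infty)$, whose convex hull is $\partial\wt\varphi(x^\infty)$. So $x^\infty$ is d-stationary for $\wt\zeta_v$ on $X$.

The functions $\wt\zeta_v$ and $\zeta_v$ are locally Lipschitz, directionally differentiable, and equal on $\wh X$. Their directional derivatives therefore agree on the tangent cone of $\wh X$ at $x^\infty$, which lies in that of $X$. Hence $x^\infty$ is B-stationary. \hfill$\Box$

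\gap

By Proposition~\ref{pr:CQ}, after almost every affine perturbation of the constraint this result covers all bounded runs.

\section{Algorithmic Extension: II}\label{sec:II}

We now let $\varphi$, and later $\varphi_{\rm c}$, be arbitrary convex functions. This includes maxima over a continuum. We assume that $X$ is a polytope.

Any compact convex $X$ reduces to this case. Choose a polytope $P$ with $X\subseteq P\subseteq\Omega$. Add $\Lambda\,{\rm dist}(\cdot,X)$ to $\phi$, and to $\phi_{\rm c}$ if it is present, where $\Lambda$ is a Lipschitz constant on $P$ for all $\zeta_v$ with $v\in V$, and for $\zeta_{\rm c}$ if present. Nothing changes on $X$, and projection from $P$ onto $X$ increases neither the modified objective nor the modified constraint function. One then solves the problem on $P$, with $L$ computed for the modified data, and projects the iterates.

\subsection{An outer approximation approach}

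\algbox{{\bf Algorithm III} \cite{Kelley,HT}. Choose $y^0\in X$. At iteration $\nu\ge1$, with $u^\mu\in\partial\phi(y^\mu)$ stored for $\mu<\nu$, let
\[
\phi^\nu(y)\triangleq\max_{0\le\mu<\nu}\,[\,\phi(y^\mu)+(u^\mu)^T(y-y^\mu)\,],\qquad
y^\nu\in\mathop{\rm argmin}_{y\in X}\ [\,\phi^\nu(y)-\varphi(y)-v^Ty\,].
\]
Put $\tau_\nu\triangleq\phi(y^\nu)-\phi^\nu(y^\nu)$. Let $x^\nu$ be a point $y^\mu$, $1\le\mu\le\nu$, with the least $\tau_\mu$.}

Each iteration uses one value and one subgradient of $\phi$. The minimum is attained at a vertex of the epigraph of $\phi^\nu$ over $X$, so it can be found by evaluating $\varphi$ at these vertices. This work is polynomial in $\nu$ for fixed $n$, but it confines the method to small dimensions.

\begin{proposition}\label{pr:global}
Let $L$ satisfy (\ref{eq:L}) with $C=X$, and let $\Delta>0$ be at least $2L$ times the $\ell_1$-diameter of $X$.
\begin{description}
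\item[\rm (a)] For every $v$ we have $\zeta_v(y^\nu)\le\min_X\zeta_v+\tau_\nu$ and $\tau_\nu\to0$. So all accumulation points are global minimizers, hence d-stationary.
\item[\rm (b)] For $0<\delta<\Delta$, the number of iterations with $\tau_\nu>\delta$ is at most a Borel function $T_\delta(v)$ with
\[
\E T_\delta\,\le\,(cn)^n\,(1+L/\sigma)^{n/2}\,\lceil\log_2(\Delta/\delta)\rceil .
\]
\item[\rm (c)] For almost every $v\in\R^n$ the minimizer $x^*$ is unique, and $\|x^\nu-x^*\|\le\exp(-\alpha\nu/\log^2\nu)$ for some $\alpha>0$ and all large $\nu$.
\end{description}
\end{proposition}

\noindent{\bf Proof.} Part (a) is classical. The first inequality holds because $\phi^\nu\le\phi$. For $\mu<\nu$,
\begin{equation}\label{eq:sep}
0\,\le\,\tau_\nu\,\le\,\phi(y^\nu)-\phi(y^\mu)-(u^\mu)^T(y^\nu-y^\mu)\,\le\,(u^\nu-u^\mu)^T(y^\nu-y^\mu)\,\le\,2L\|y^\nu-y^\mu\|_1 .
\end{equation}
Hence $\tau_\nu\le\Delta$, and $\tau_\nu\to0$ by compactness of $X$.

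By (a) and (\ref{eq:sep}), the points $y^\nu$ with $t/2<\tau_\nu\le t$ satisfy the hypotheses of Proposition~\ref{pr:optimal}. So $\{\tau_\nu\}$ is controlled by $M_\bullet(v)$, and (b) follows from Proposition~\ref{pr:scales}(a).

For (c) we use a standard argument for generic quadratic growth. The function $k_0(v)\triangleq-\min_X\zeta_v$ is convex and Lipschitz on $\R^n$. By Alexandrov's theorem it has a second-order expansion at almost every $v$. At such $v$ every minimizer of $\zeta_v$ equals $x^*\triangleq\nabla k_0(v)$. Since $k_0$ is Lipschitz, there is $\eta>0$ with $k_0(v+p)\le k_0(v)+p^Tx^*+\frac\eta2\|p\|^2$ for all $p\in\R^n$. Also $k_0(v+p)\ge p^Tx-\zeta_v(x)$ for $x\in X$. Taking $p=(x-x^*)/\eta$ gives
\begin{equation}\label{eq:growth}
\zeta_v(x)-\zeta_v(x^*)\,\ge\,\|x-x^*\|^2/(2\eta)\qquad\forall\,x\in X .
\end{equation}
Thus $\|x^\nu-x^*\|^2\le2\eta\min_{\mu\le\nu}\tau_\mu$. Now apply Proposition~\ref{pr:scales}(b) with $\sigma=1,2,\dots$. \hfill$\Box$

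\gap

The optimal values of the programs (\ref{eq:sub}) are at least $\min_X\zeta_v$. So when $\varphi$ is a finite maximum, a point $y^\nu$ with $\tau_\nu\le\delta$ also has residual at most $\delta$ in the sense of Algorithm~I. For that same stopping test, the factor $\sigma^{-n}$ has been replaced by its square root.

\subsection{A matching lower bound}

Consider an algorithm, possibly randomized, that knows $X$, $\varphi$, $v$ and $\delta$, and learns about $\phi$ through queries of two kinds. The first returns the value and a subgradient of $\phi$ at a chosen point. The second returns the solution and optimal value of $\min_{x\in X}[\phi(x)-u^Tx+\frac\lambda2\|x-y\|^2]$ for chosen $u$, $y$ and $\lambda>0$; this includes the subproblems (\ref{eq:sub}). As usual in smoothed analysis, the algorithm must be correct on all inputs. Precisely, for every $v\in V$ and every convex $\phi$ whose subgradients on $X$ lie in $[-1,1]^n$, it must return with probability at least $2/3$ a point $x\in X$ with $\zeta_v(x)\le\min_X\zeta_v+\delta$. Algorithm~III, stopped when $\tau_\nu\le\delta$, is such an algorithm.

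\begin{proposition}\label{pr:lower}
Let $\sigma>0$ be sufficiently small in terms of $n$, and let $0<\delta\le\sigma^2$. Take $X=[-1,1]^n$ and $\varphi(x)=\thalf(1-4\sigma)\|x\|^2$. For every $v\in V$, any algorithm as above makes at least $c_n\sigma^{-n/2}\log(1/\delta)$ queries in expectation on the input $\phi_0(x)\triangleq\thalf\|x\|^2$.
\end{proposition}

\noindent{\bf Proof.} With input $\phi_0$ the objective is $\zeta^*+2\sigma\|x-x^*\|^2$, where $x^*\triangleq v/(4\sigma)$ and $\zeta^*$ is the minimum. Consider the radii $r=2^{-j}$ with $j\ge1$ and $\sigma r^2\ge\delta$. There are at least $c\log(1/\delta)$ of them. The shells $\{x\mid r/2<\|x-x^*\|<r\}$ are disjoint and lie in $X$. For small $\sigma$, each shell contains at least $c_n\sigma^{-n/2}$ disjoint closed balls of radius $R=4\sqrt\sigma\,r$. Let $m$ be the total number of these balls.

For one such ball $B$, with center $a$ and radius $R$, define
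\[
\phi_B(x)\,\triangleq\,\phi_0(x)-\thalf\max\{R-\|x-a\|,0\}^2\,=\,a^Tx-\thalf\|a\|^2+\chi(\|x-a\|).
\]
Here $\chi(s)=Rs-\thalf R^2$ for $s\le R$, and $\chi(s)=\thalf s^2$ for $s\ge R$. As $\chi$ is convex and increasing, $\phi_B$ is convex. Its subgradients on $X$ lie in $[-1,1]^n$. With input $\phi_B$, the objective at $a$ is at most $\zeta^*+2\sigma r^2-8\sigma r^2<\zeta^*-\delta$, while outside $B$ it is at least $\zeta^*$. A correct output for $\phi_B$ must therefore lie in $B$.

Run the algorithm on $\phi_0$; we may assume that it stops almost surely. Say that $B$ is {\sl touched} if it contains the point of a query of the first kind, the solution of a query of the second kind, or the output. The functions $\phi_B$ and $\phi_0$ agree near every point outside $B$, and a local minimizer of a strongly convex program is its unique solution. So if $B$ is not touched, the run on $\phi_B$ with the same random choices is identical, and it fails. Each ball is thus touched with probability at least $2/3$. Each query, and the output, touches at most one ball. The expected number of queries is at least $2m/3-1$. \hfill$\Box$

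\subsection{A dc constraint without constraint qualification}

Finally we impose $\zeta_{\rm c}(x)\le b$, where $\phi_{\rm c}$ and $\varphi_{\rm c}$ are arbitrary convex functions. In Algorithm~III we also build the model $\phi_{\rm c}^\nu$ from subgradients $u_{\rm c}^\mu\in\partial\phi_{\rm c}(y^\mu)$. We restrict the minimization to $\{y\in X\mid\phi^\nu_{\rm c}(y)-\varphi_{\rm c}(y)\le b\}$, and we put $\tau_\nu\triangleq(\phi-\phi^\nu)(y^\nu)+(\phi_{\rm c}-\phi_{\rm c}^\nu)(y^\nu)$. See \cite{HT} for the solution of such reverse convex programs.

\begin{proposition}\label{pr:noCQ}
Whenever the problem is feasible, all accumulation points of this method are global minimizers, hence B-stationary. For almost every $(v,b)$ for which it is feasible, the minimizer $x^*$ is unique, and $\|x^\nu-x^*\|\le\exp(-\alpha\nu/\log^2\nu)$ for some $\alpha>0$ and all large $\nu$.
\end{proposition}

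\noindent{\bf Proof.} Let $\pi(v,b)$ be the optimal value. Each model problem is a relaxation, so
\begin{equation}\label{eq:relax}
\zeta_v(y^\nu)\le\pi(v,b)+(\phi-\phi^\nu)(y^\nu),\qquad\zeta_{\rm c}(y^\nu)\le b+(\phi_{\rm c}-\phi^\nu_{\rm c})(y^\nu).
\end{equation}
As in (\ref{eq:sep}), $\tau_\nu\le(u^\nu+u_{\rm c}^\nu-u^\mu-u_{\rm c}^\mu)^T(y^\nu-y^\mu)$ for $\mu<\nu$. Hence $\tau_\nu\to0$, which proves the first assertion.

We next use Clarke's observation that calmness holds for almost every right-hand side \cite{Clarke}. For fixed $v$, the function $\pi(v,\bullet)$ is monotone and bounded on the half-line where it is finite, so it is differentiable at almost every point $b$ of that half-line. At such $b$ there is an integer $\rho\ge1$ with $\pi(v,b')\ge\pi(v,b)-\rho(b'-b)$ for all $b'\ge b$. It follows that
\begin{equation}\label{eq:exact}
\min_X\theta_v=\pi(v,b),\qquad\mbox{where }\ \theta_v\triangleq\zeta_v+\rho\max\{\zeta_{\rm c}-b,0\}.
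\end{equation}
The function $\theta_v$ is the tilted difference of the convex functions
\[
F\triangleq\phi+\rho\max\{\phi_{\rm c}-b,\varphi_{\rm c}\}+\rho(\phi+\phi_{\rm c}),\qquad
G\triangleq\varphi+\rho\,\varphi_{\rm c}+\rho(\phi+\phi_{\rm c}).
\]
By (\ref{eq:relax}) and (\ref{eq:exact}), $\theta_v(y^\nu)\le\min_X\theta_v+\rho\tau_\nu$. Let $\xi^\nu\in\partial F(y^\nu)$ be $\rho(u^\nu+u^\nu_{\rm c})$ plus any subgradient of the first two terms of $F$. Monotonicity gives $(\xi^\nu-\xi^\mu)^T(y^\nu-y^\mu)\ge\rho\tau_\nu$ for $\mu<\nu$. So the bounded sequence $\{\rho\tau_\nu\}$ is controlled by the functions $M_\bullet(v)$ that Proposition~\ref{pr:optimal} attaches to the pair $(F,G)$.

For each fixed $\rho$ and $b$, almost every $v$ satisfies both Proposition~\ref{pr:scales}(b) for these functions and the growth condition (\ref{eq:growth}) for $\theta_v$. The exceptional sets are Borel in $(v,b)$. Indeed, $\pi$ is lower semicontinuous, $F$ depends continuously on $b$, and the constants $L$ and $\Delta$ can be chosen independently of $b$. Apply Fubini's theorem and take the union over integers $\rho$ and $\sigma$. For almost every feasible $(v,b)$, these two properties and (\ref{eq:exact}) then hold with a common $\rho$. By (\ref{eq:exact}), every solution of the constrained problem is the unique minimizer $x^*$ of $\theta_v$. Moreover $\|x^\nu-x^*\|^2\le2\eta\rho\min_{\mu\le\nu}\tau_\mu$, which gives the rate. \hfill$\Box$

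\end{document}
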